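\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Duality and Exact Statistics up to the Freezing Transition:\\ Arbitrary Arcs, Random Euler Products, and Disordered Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the distribution of the partition function of periodic $1/f$-noise on an arc of arbitrary length, at every inverse temperature $0<\beta\le 1$. Its Mellin transform is a product of double Gamma-functions and an explicit series, which converges for every arc. This gives the limiting laws, on any arc, of the high-temperature moments and of the measure of high points of CUE characteristic polynomials. At $\beta=1$ it gives the law that the freezing scenario assigns to the maximum. We then prove that the duality $\beta\leftrightarrow1/\beta$, previously observed in models solvable by Selberg's integral, holds for every non-degenerate, logarithmically correlated Gaussian landscape on an interval whose mean and regular part of the covariance are analytic. For smooth Gaussian landscapes, and for the random Euler product that models $\zeta(1/2+it)$, we prove the duality to all orders at the freezing point.
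\end{abstract}

\section{Introduction}

Let $U_N$ be a Haar-distributed $N\times N$ unitary matrix, and let $p_N(\theta)=\det(1-U_Ne^{-i\theta})$. As $N\to\infty$, the function $2\log|p_N|$ converges in law to {\em periodic $1/f$-noise} \cite{HKO}. This is the centred Gaussian generalized function with covariance
\begin{equation}\label{noise}
\E\{V(\theta)V(\theta')\}=-2\log|e^{i\theta}-e^{i\theta'}|.
\end{equation}
Fyodorov, Hiary and Keating \cite{FHK,FK} treated it as an energy landscape with a freezing transition at inverse temperature $\beta=1$. In this way they predicted the distributions of the moments, the high points and the maximum of $|p_N|$ on an arc of length $L$. They made corresponding predictions for $\zeta(1/2+it)$.

Their calculation rests on Selberg's integral, and this leaves two questions open. The first concerns $L$. The integer moments of the partition function are of Selberg type for the full circle \cite{FB} and in the limit $L\to0$ \cite{FLR,Ost}. Section 2.3 of \cite{FK} points out that the answer depends on $L$ and is understood in these two cases only.

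The second question concerns the mechanism of freezing. In both solvable cases the generating function $g_\beta(y)$ of the partition function continues analytically past $\beta=1$ and satisfies the {\em duality relation} $g_\beta=g_{1/\beta}$. Its temperature derivative therefore vanishes at the transition. This was discovered in \cite{FLR}, and it is one of the arguments for freezing given in \cite{FK}. On a tree the travelling wave depends on $\beta$ only through its speed $\beta+1/\beta$ \cite{DS}. On an interval, however, the duality has been read off from exact formulae, and one would like to know whether it survives when there are none.

Much of the picture is now rigorous. The law for the full circle was proved by Remy \cite{Remy} and by Chhaibi and Najnudel \cite{CN}, and the law for the interval by Remy and Zhu \cite{RZ}. The moments and high points of $|p_N|$ are known to be governed by Gaussian multiplicative chaos \cite{Webb,NSW,JLW}. Freezing has been established for Gaussian fields \cite{MRV,BH}. The recentred maximum of $\log|p_N|$ over the circle converges to a randomly shifted Gumbel variable \cite{PZ}; for the mass that enters the shift see \cite{LNPZ}. To our knowledge, neither of the two questions has been answered. We answer them here for the limiting landscapes.

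Our starting point is that a change of coordinate acts on the partition function through
\begin{equation}\label{Q}
Q=\beta+1/\beta
\end{equation}
alone. This determines the Hermite expansion of every negative power of the partition function. After normalization its coefficients are rational in $Q$. The main difficulty is to sum the expansion for complex $Q$ near the freezing point $Q=2$, where there is no probability measure. We show that the coefficients have no poles in the half-plane $\re Q\ge0$. On its boundary the temperature is imaginary, and the orthogonality of Jack polynomials gives an exponential bound. The maximum principle carries this bound into the half-plane, and we then interpolate with the probabilistic bound on $Q\ge2$.

Several of these ingredients have been used before. Fyodorov and Le Doussal \cite{FL} continued Selberg averages of Jack polynomials heuristically and observed that the resulting moments are self-dual. Conformal field theory was applied to logarithmic landscapes in \cite{CLRS}. The Cameron--Martin formula and comparison with Dotsenko--Fateev integrals appear in the probabilistic construction of toric conformal blocks \cite{GRSS}. Our interpolation argument is of the kind introduced by Bernstein.

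The results are stated in Section 2. Section 3 develops the expansion for a landscape on an interval, and Section 4 applies it to arcs. Duality is proved in Section 5, and the Euler product is treated in Section 6. An elementary estimate is deferred to Appendix A.

\section{Summary of results}

A {\em Gaussian landscape} on a compact interval $I$ is a Gaussian generalized function $V$ with mean $m(x)$ and covariance $-2\log|x-x'|+f(x,x')$. We call it {\em smooth} or {\em analytic} if $m$ and $f$ are so on the closed sets $I$ and $I^2$. We call it {\em non-degenerate} if $\int V\varphi$ has positive variance for every non-zero real $\varphi\in L^{3/2}(I)$. For $0<\beta<1$ put
\begin{equation}\label{Z}
Z_\beta(V)=\frac{\Gamma(1-\beta^2)}{2\pi}\int_I e^{\beta m(x)+\beta^2f(x,x)/2}:\!e^{\beta(V-m)(x)}\!:dx,
\qquad
g_\beta(y)=\E\,e^{-e^{\beta y}Z_\beta(V)}.
\end{equation}
The colons denote the multiplicative chaos whose mean is Lebesgue measure. We write $Z_\beta(L)$ when $V$ is the noise (\ref{noise}) on $[0,L]$. This is the normalization of \cite{FK}, with the sign of $V$ reversed. In particular $Z_\beta(2\pi)^{-1/\beta^2}$ is a standard exponential variable \cite{Remy}.

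\subsection{Statistics of the partition function on an arbitrary arc}

Let $\Gamma_\beta=\Gamma_{1/\beta}$ be the double Gamma-function, normalized so that $\Gamma_\beta(x+\beta)=\sqrt{2\pi}\,\beta^{\beta x-1/2}\,\Gamma_\beta(x)/\Gamma(\beta x)$. Set
\begin{equation}\label{B}
B_\beta(s)=\frac{\Gamma_\beta(Q+s)^3\,\Gamma_\beta(2Q+s)}{\Gamma_\beta(Q)^3\,\Gamma_\beta(2Q+2s)}.
\end{equation}
For the box in row $j$ and column $k$ of a Young diagram $\lambda$, let $\chi=(j-1)\beta+(k-1)/\beta$. Let $a$ be the number of boxes to its right and $l$ the number below it. Define the formal series
\begin{equation}\label{block}
{\cal F}(z)=\sum_\lambda z^{|\lambda|}\prod_{\square\in\lambda}
\frac{(s+\chi)(s+Q+\chi)^2}{(2s+2Q+\chi)\,\big(a/\beta-(l+1)\beta\big)\big((a+1)/\beta-l\beta\big)},
\end{equation}
and re-expand it in powers of $u=\tan(L/8)$ by setting
\begin{equation}\label{W}
{\cal W}(u)=\big(e^{iL/2}\cos(L/4)\big)^{-s(s+Q)}\,{\cal F}(1-e^{iL}).
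\end{equation}

\begin{theorem}\label{T1}
Let $0<\beta\le1$ and $\re s>0$. The coefficients of ${\cal W}$ are rational functions of $s$ and $Q$, with no poles in this range, and ${\cal W}$ converges for $|u|<1$. For every $0<L<2\pi$,
\begin{equation}\label{main}
\E\big\{Z_\beta(L)^{-s/\beta}\big\}=\Gamma(1+\beta s)\,B_\beta(s)\,\big(4\sin(L/4)\big)^{-s(s+Q)}\,{\cal W}\big(\tan(L/8)\big).
\end{equation}
Here $Z_1(L)$ is the limit in law of $Z_\beta(L)$ as $\beta\uparrow1$, which exists.
\end{theorem}

Individual terms of (\ref{block}) have poles at rational values of $\beta^2$. The theorem shows that these cancel at each order. The series begins
\[
{\cal W}(u)=1-\frac{2s(s+Q)\big(2Q(s+Q)-1\big)}{(2s+2Q)(2s+3Q)+1}\,u^2+O(u^4).
\]
By the Dotsenko--Fateev representation \cite{DF,MMS}, $z^{-s(s+Q)}{\cal F}(z)$ is a four-point Virasoro conformal block. Its central charge is $1+6Q^2$, its internal weight is $-s(s+Q)$, and its external weights are $0$ and $(Q^2-s^2)/4$, each taken twice. Our proofs use only the series (\ref{block}).

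\subsection{Moments and high points of CUE characteristic polynomials}

\begin{corollary}\label{C1}
Let $0<\beta<1$ and $0<L<2\pi$. As $N\to\infty$, each of the variables
\[
\frac{\Gamma(1-\beta^2)}{2\pi}\,\frac{\int_0^L|p_N(\theta)|^{2\beta}d\theta}{\E|p_N(0)|^{2\beta}},
\qquad
\frac{\Gamma(1-\beta^2)}{2\pi}\,\frac{{\rm meas}\{\theta\in[0,L]:|p_N(\theta)|>N^\beta\}}{\mathbb{P}\{|p_N(0)|>N^\beta\}}
\]
converges in law to the variable whose Mellin transform is (\ref{main}).
\end{corollary}

\subsection{The frozen distribution}

The variable $Z_1(L)$ is a constant multiple of the mass that the critical chaos gives to the arc \cite{APS}. Define $x_*$ by $\mathbb{P}\{x_*>y\}=g_1(y)=\E\exp(-e^yZ_1(L))$. With $G$ the Barnes function, Theorem \ref{T1} gives
\begin{equation}\label{frozen}
\E\{e^{sx_*}\}=\frac{(2\pi)^s\,\Gamma(1+s)^2\,G(4+2s)}{G(2+s)^3\,G(4+s)}\,\big(4\sin(L/4)\big)^{-s(s+2)}\,{\cal W}\big(\tan(L/8)\big)\Big|_{Q=2}.
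\end{equation}
This joins the two laws in Section 2.3 of \cite{FK}. As $L\to2\pi$ it tends to $\Gamma(1+s)^2$, by monotone convergence and \cite{Remy}. As $L\to0$ we have ${\cal W}\to1$, and we recover up to translation the mesoscopic law, including its Gaussian component of variance $-2\log L$.

According to the freezing scenario, $-2\max_{[0,L]}\log|p_N|+2\log N-\frac32\log\log N$ converges to a translate of $x_*$. We do not prove that convergence here. What we prove is the formula (\ref{frozen}) for the law of $x_*$.

\subsection{Duality in a general landscape}

Any function of $\beta\in(0,1]$ can be written as a function of $Q\ge2$. Since $Q-2=(1-\beta)^2/\beta$, a function that is smooth in $\beta$ will in general have a square-root singularity at $Q=2$. Duality is the statement that there is no such singularity.

\begin{theorem}\label{T2}
Let $V$ be an analytic, non-degenerate Gaussian landscape on a compact interval. There is a complex neighbourhood of $[2,\infty)$ to which $g_\beta(y)$ extends as a holomorphic function of $Q$, for every real $y$. Hence $g_\beta(y)$ continues analytically from $0<\beta<1$ to all $\beta>0$, and the continuation satisfies
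\[
g_\beta(y)=g_{1/\beta}(y).
\]
\end{theorem}

The theorem covers the noise (\ref{noise}) on every arc with $L<2\pi$, in any analytic external potential. It also covers, on any interval, the Gaussian landscape with covariance $2\log|\zeta(1+i(x-x'))|$, which is suggested by Appendix A of \cite{FK}. As in the solvable cases, the continuation to $\beta>1$ is not the generating function of the frozen phase.

\subsection{Smooth landscapes and the random Euler product}

Let $\omega_p$, for $p$ prime, be independent and uniform on the unit circle. For $0<\beta<1$ and $L>0$ put
\begin{equation}\label{Zzeta}
Z^\zeta_\beta(L)=\frac{\Gamma(1-\beta^2)}{2\pi}\lim_{P\to\infty}(e^{\gamma_E}\log P)^{-\beta^2}\int_0^L\prod_{p\le P}\big|1-\omega_pp^{-1/2-ix}\big|^{-2\beta}dx,
\end{equation}
where $\gamma_E$ is Euler's constant. The limit exists almost surely and is non-trivial \cite{SW}. It is the standard model for the moments of $|\zeta(1/2+it)|$ over an interval of length $L$. The arithmetical factor of the moment conjectures has not been divided out. We define $g_\beta$ from $Z^\zeta_\beta(L)$ as in (\ref{Z}).

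\begin{theorem}\label{T3}
Consider either a smooth Gaussian landscape on a compact interval, possibly degenerate, or the random Euler product (\ref{Zzeta}) with any $L>0$. For every real $y$, the function $g_\beta(y)$ extends to a $C^\infty$ function of $Q$ on the closed half-line $[2,\infty)$. In particular all its odd derivatives with respect to $\log\beta$ vanish at $\beta=1$, and
\[
g_\beta(y)=g_1(y)+O\big((1-\beta)^2\big),\qquad \beta\uparrow1.
\]
\end{theorem}

The temperature flow therefore stops at the freezing point even when the non-Gaussian contribution of every prime is kept.

\section{Statistical mechanics in a logarithmically correlated landscape}

We use the standard construction and uniqueness of subcritical chaos \cite{Ber,Sha}. Let $\varrho$ be a smooth probability density with compact support and $\iint\log|x-x'|\,\varrho(x)\varrho(x')\,dx\,dx'=0$. The integral in (\ref{Z}) is then the limit in probability of $\epsilon^{\beta^2}\int e^{\beta V*\varrho_\epsilon}$, taken over the points where the convolution is defined. This has two consequences. First, $Z_\beta$ is the same functional of the field under any absolutely continuous change of law. Second, adding an independent continuous function $h$ to $V$ multiplies the integrand by $e^{\beta h}$.

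The Wick exponential does not depend on the coordinate. An increasing diffeomorphism $\phi$ adds $-2\log\phi'$ to the diagonal values of $f$, and contributes the Jacobian $\phi'$. Hence
\begin{equation}\label{coord}
Z_\beta(V)=Z_\beta(V\circ\phi+Q\log\phi').
\end{equation}

We also use the theorem of Remy and Zhu \cite{RZ}. For the centred landscape on $[0,1]$ with $f=0$, it reads in our normalization
\begin{equation}\label{RZ}
\E\big\{Z_\beta^{-s/\beta}\big\}=\Gamma(1+\beta s)B_\beta(s),\qquad 0<\beta<1,\quad\re s>0.
\end{equation}

\subsection{The landscape on an interval I: the generating functional}

Let $T_k$ be the Chebyshev polynomials on $[-1,1]$, and put $e_0=1$ and $e_k=2T_k/\sqrt k$. For a sequence $\eta$ write $h_\eta=\sum_{k\ge0}\eta_ke_k$, so that $\|h_\eta\|_\infty\le2\sum|\eta_k|$. Let $\xi_k$ be independent standard Gaussian variables, and set
\[
X^\circ=\sum_{k\ge1}\xi_ke_k,\qquad X=\xi_0+X^\circ .
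\]
The covariance of $X^\circ$ is $-2\log(2|x-x'|)$. Pulled back to $[-1,1]$, the field in (\ref{RZ}) is $X^\circ$ plus an independent Gaussian constant of variance $2\log4$. So by (\ref{coord})
\begin{equation}\label{RZ2}
\E\big\{Z_\beta(X^\circ)^{-s/\beta}\big\}=4^{-s^2}2^{-sQ}\,\Gamma(1+\beta s)B_\beta(s)\ne0.
\end{equation}

For complex $\eta\in\ell^2$ define
\[
\Phi(\eta)=\E\Big\{Z_\beta(X)^{-s/\beta}\exp\sum_{k\ge0}\big(\eta_k\xi_k-\tfrac12\eta_k^2\big)\Big\}
=\Phi(0)\,e^{-s\eta_0}F(\eta_1,\eta_2,\dots).
\]
We also write $F[h_\eta]$ for $e^{-s\eta_0}F(\eta)$. If $\re\eta\in\ell^1$, the Cameron--Martin formula gives
\begin{equation}\label{CM}
\Phi(\eta)=e^{|\im\eta|^2/2}\;\E\big\{Z_\beta(X+h_{\re\eta})^{-s/\beta}e^{i\langle\im\eta,\xi\rangle}\big\}.
\end{equation}

The {\em level} of a monomial $\eta^\mu=\prod_{k\ge1}\eta_k^{\mu_k}$ is $\sum k\mu_k$. Let $F_n$ be the part of the Taylor series of $F$ of level $n$. It belongs to a space of dimension at most $2^n$. We use the Hermitian scalar product in which the monomials are orthogonal and $\|\eta^\mu\|^2=\mu!=\prod\mu_k!$. Parseval's identity for Hermite polynomials gives
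\begin{equation}\label{Parseval}
|\Phi(0)|^2\sum_n\|F_n\|^2\le\E\big\{Z_\beta(X)^{-2\re s/\beta}\big\},
\end{equation}
and $F=\sum F_n$ on $\ell^2$. By (\ref{RZ2}), the right-hand side of (\ref{Parseval}) stays bounded as $\beta\uparrow1$. For any $\rho\ge1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
|F_n(\eta)|\le\|F_n\|\,\rho^{-n}\exp\Big(\tfrac12\sum_k\rho^{2k}|\eta_k|^2\Big).
\end{equation}

A smooth Gaussian landscape on $[-1,1]$ can be written as $V=\sum V_ke_k$. The sequence $(V_k)$ has mean $m=(m_k)$ and covariance $1+A$, where
\[
\sum m_ke_k(x)=m(x),\qquad\sum A_{jk}e_j(x)e_k(x')=f(x,x')-1+2\log2 .
\]
The $m_k$ and $A_{jk}$ decay faster than any power. Let $A=A_+-A_-$ be the decomposition into positive and negative parts. Let $Y_\pm$ be independent centred Gaussian sequences with covariances $A_\pm$. Since $|A|_{kk}^2\le(A^2)_{kk}$,
\begin{equation}\label{varY}
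\E\{Y_{\pm,k}^2\}\le\Big(\sum_jA_{jk}^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{L1}
If $V$ is smooth and $\|A_-\|<1$, then $\E\{Z_\beta(V)^{-s/\beta}\}=\E\,\Phi(m+Y_++iY_-)$.
\end{lemma}

\begin{proof}
We have $\E e^{|Y_-|^2/2}<\infty$, so we may use (\ref{CM}) and average over $Y_-$ first. For a scalar Gaussian $Y$ of variance $c<1$,
\[
\E e^{Y^2/2+iY\xi}=(1-c)^{-1/2}e^{-c\xi^2/(2(1-c))}.
\]
This is the density of $N(0,1-c)$ with respect to $N(0,1)$. Diagonalizing $A_-$, we see that the average over $Y_-$ changes the covariance of $\xi$ to $1-A_-$. Adding $m+Y_+$ then gives the law of $V$.
\end{proof}

\subsection{The landscape on an interval II: changes of coordinate}

Let $v$ be a real polynomial with $v(\pm1)=0$, and put $\hat v(x,x')=(v(x)-v(x'))/(x-x')$. We regard the second derivative $F''[h]$ as a linear form on polynomials in two variables.

\begin{lemma}\label{L2}
For every polynomial $h$,
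\begin{equation}\label{Ward}
F''[h](\hat v)=F'[h](Qv'+vh').
\end{equation}
\end{lemma}

\begin{proof}
By analyticity we may take $h$ real. Let $\phi_\epsilon$ be the flow of $v$. By (\ref{coord}), the partition function of $(X+h)\circ\phi_\epsilon+Q\log\phi_\epsilon'$ does not depend on $\epsilon$. This landscape has mean $h+\epsilon(Qv'+vh')+O(\epsilon^2)$. Its covariance differs from that of $X$ by $-2\epsilon\hat v+O(\epsilon^2)$. Both error terms hold in every $C^k$ norm.

Apply Lemma \ref{L1} and expand $\Phi$ to second order. The vector $Y=Y_++iY_-$ satisfies $\E\{Y_jY_k\}=A_{jk}$ and $\E|Y|^2=O(|\epsilon|)$. The third derivative of $\Phi$ is $O(e^{|\eta|^2})$, so the remainder is $O(|\epsilon|^{3/2})$. The vanishing of the term of order $\epsilon$ is (\ref{Ward}).
\end{proof}

The next lemma allows us to leave the range of real temperatures.

\begin{lemma}\label{L3}
Regard $s$ and $Q$ as indeterminates. Equation (\ref{Ward}), together with $F[0]=1$ and $F[h+c]=e^{-sc}F[h]$, determines each $F_n$. Its coefficients are rational functions of $(s,Q)$, with no poles in $\{\re s>0,\ \re Q\ge0\}$.
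\end{lemma}

\begin{proof}
Put $C_k=2T_k$ and take $v=T_{k+1}-T_{k-1}$, where $k\ge1$. The product formula for cosines gives
\[
\hat v=C_k(x)+C_k(x')+\sum_{j=1}^{k-1}C_j(x)C_{k-j}(x'),
\]
\[
v'=(k+1)C_k+\sum_{j=1}^{k-1}C_{|k-2j|},\qquad vC_j'=j\,(C_{k+j}-C_{|k-j|}).
\]
Differentiation in the direction $C_k$ is $a_k=\sqrt k\,\partial/\partial\eta_k$ for $k\ge1$, and $a_0=-2s$. For $k\ge1$ the adjoint of $a_k$ is $a_k^*=\sqrt k\,\eta_k$. Thus (\ref{Ward}) becomes
\[
\Big[\big(2s+(k+1)Q\big)a_k+\sum_{j\ge1}a_j^*a_{k+j}-\sum_{j=1}^{k-1}a_ja_{k-j}\Big]F
=\Big[\sum_{j\ge1}a_j^*a_{|k-j|}-Q\sum_{j=1}^{k-1}a_{|k-2j|}\Big]F .
\]
Multiply by $a_k^*$ and sum over $k$. Every operator on the right then raises the level by at least two. On the left we obtain
\[
H=\sum_{k\ge1}\big(2s+(k+1)Q\big)a_k^*a_k+\sum_{j,k\ge1}\big(a_j^*a_k^*a_{j+k}-a_{j+k}^*a_ja_k\big),
\]
which preserves the level. (It is the Calogero--Sutherland operator in collective variables \cite{AMOS}.) Hence $HF_n$ is a linear function of $F_0,\dots,F_{n-2}$, with coefficients polynomial in $s$ and $Q$.

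The cubic part of $H$ is anti-self-adjoint, and $\sum a_k^*a_k$ is the level. So for $\re Q\ge0$ and $\psi$ of level $n$,
\[
\re\langle\psi,H\psi\rangle\ge2n\re(s)\,\|\psi\|^2 .
\]
Thus $H$ is invertible on every level $n\ge1$ throughout the stated region.
\end{proof}

From now on $F_n$ denotes this rational function.

\subsection{The landscape on an interval III: imaginary temperature}

Let $r$ and $\kappa$ be positive integers, and put
\begin{equation}\label{replica}
\beta=i\sqrt\kappa,\qquad s=-r\beta .
\end{equation}
Let $\langle\cdot\rangle$ be the average over $[-1,1]^r$ with density proportional to $\prod_{j<k}|x_j-x_k|^{2\kappa}$. Integration by parts gives
\[
\Big\langle\Big(\sum_j(v'+\beta vh')(x_j)-\beta^2\sum_{j\ne k}\hat v(x_j,x_k)\Big)\prod_je^{\beta h(x_j)}\Big\rangle=0 .
\]
Since $\hat v(x,x)=v'(x)$, this says that $\langle\prod e^{\beta h(x_j)}\rangle$ satisfies (\ref{Ward}). It also satisfies the other two conditions of Lemma \ref{L3}. It therefore agrees with $F[h]$ up to level $n$, provided $H$ is invertible on levels $1,\dots,n$.

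The points (\ref{replica}) with $r\ge n$ are Zariski dense in the $(s,\beta)$-plane. They remain so when the zeros of a non-zero polynomial are removed. Consequently, {\em a rational identity for finitely many coefficients of $F$ holds identically once it holds for these Selberg averages}.

We apply this with Jack polynomials of parameter $1/\kappa$ \cite[VI.10]{Mac}. With the notation for boxes used in (\ref{block}), and with $\kappa=-\beta^2$, set
\[
[w]_\lambda=\prod_\square(w+\beta\chi),\qquad c_\lambda=\prod_\square\big(a+\kappa(l+1)\big),\qquad c'_\lambda=\prod_\square(a+1+\kappa l).
\]
Let $P_\lambda$ be the monic Jack polynomial, let $P^*_\lambda=(c_\lambda/c_\lambda')P_\lambda$, and let ${\sf p}_k$ denote the power sums. For $\kappa>0$ we need the following facts.
\begin{enumerate}
\item[(i)] $\sum_\lambda P_\lambda({\sf p})P^*_\lambda({\sf p}')=\exp(\kappa\sum_k{\sf p}_k{\sf p}'_k/k)$.
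\item[(ii)] If every ${\sf p}_k$ equals $w$, then $P_\lambda=[\kappa w]_\lambda/c_\lambda$.
\item[(iii)] Declare the monomials $\prod{\sf p}_k^{\mu_k}$ orthogonal, with squared norm $\prod\mu_k!(k/\kappa)^{\mu_k}$. Then the $P^*_\lambda$ are orthogonal, with squared norm $c_\lambda/c_\lambda'$. Their coefficients are real.
\item[(iv)] (Kadell \cite{Kad}; see also \cite{Kan}.) Put $t_j=(1+x_j)/2$ and $d=1+(r-1)\kappa$. If $\lambda$ has at most $r$ rows, then $\langle P_\lambda(t_1,\dots,t_r)\rangle=[r\kappa]_\lambda[d]_\lambda/(c_\lambda[2d]_\lambda)$.
\end{enumerate}
At the points (\ref{replica}) we have $r\kappa=\beta s$ and $d=\beta(s+Q)$. We use the latter as the definition of $d$ in general.

Write a polynomial as $h=b_0+\sum_{k\ge1}b_kt^k/\sqrt k$, with $t=(1+x)/2$. Then $F[h]=e^{-sb_0}\sum_n\tilde F_n(b)$, where $\tilde F_n$ has level $n$ in $b_1,b_2,\dots$. Each coefficient of $\tilde F_n$ is a finite combination of coefficients of $F$, with weights polynomial in $s$. It is therefore rational, with no poles in the region of Lemma \ref{L3}. By (i), (iv) and the principle above,
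\begin{equation}\label{Jack}
\tilde F_n=\sum_{|\lambda|=n}\frac{[\beta s]_\lambda[d]_\lambda}{c_\lambda[2d]_\lambda}\,P_\lambda^*({\sf p}),\qquad{\sf p}_k=-\sqrt k\,b_k/\beta .
\end{equation}

\begin{lemma}\label{L4}
For $\re s=1$ and $Q$ in a compact subset of $\{\re Q\ge0\}$, we have $\|F_n\|\le e^{C(n+|s|^2)}$, where $C$ depends only on that subset.
\end{lemma}

\begin{proof}
First let $Q$ be imaginary, so that $\beta=i\sqrt\kappa$ for some real $\kappa>0$. The norm in (iii) then coincides with the norm $\|b^\mu\|^2=\mu!$. Hence
\[
\|\tilde F_n\|^2=\sum_{|\lambda|=n}\frac{|[\beta s]_\lambda|^2}{c_\lambda c'_\lambda}\prod_{\square\in\lambda}\Big|\frac{s+Q+\chi}{2s+2Q+\chi}\Big|^2 .
\]
By (i) and (ii), the sum without the last product is the coefficient of $w^n$ in $(1-w)^{-|s|^2}$. This is at most $2^{n+|s|^2}$. Appendix A shows that
\begin{equation}\label{boxes}
\prod_{\square\in\lambda}\Big|\frac{s+Q+\chi}{2s+2Q+\chi}\Big|\le2^n\big(5e(1+|Q|)\big)^{2n}.
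\end{equation}
So $(1+Q)^{-2n}\tilde F_n$ has norm at most $2^{|s|^2}C^n$ on the imaginary axis. It is rational in $Q$, hence bounded at infinity, and it has no poles in $\re Q\ge0$. By the maximum principle the same bound holds in the half-plane. On our compact set, therefore, $\|\tilde F_n\|\le2^{|s|^2}C_1^n$ for some $C_1\ge1$.

It remains to change basis. Apply (\ref{CS}) to the $\tilde F_n$ with $\rho=2C_1$. The series for $F[h]$ then converges for every complex polynomial $h$. If $S=\max_{|x|\le4\rho+1}|h(x)|$, then $|b_0|\le S$ and $|b_k|\le\sqrt k(2\rho)^{-k}S$. This gives
\[
|F[h]|\le2\exp(2|s|^2+S^2).
\]
For $h=\sum_{k=1}^n\eta_ke_k$ we have $S\le\sum C_2^k|\eta_k|$. Cauchy's estimate on the polydisc $|\eta_k|\le(2C_2)^{-k}\sqrt n$ bounds the coefficient of a monomial $\eta^\mu$ of level $n$ by
\[
2e^{2|s|^2+n}(2C_2)^n\,n^{-\sum\mu_k/2}.
\]
Finally $\mu!\le n^{\sum\mu_k}$, and there are at most $2^n$ such monomials.
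\end{proof}

\section{Statistics on an arbitrary arc}

We now prove Theorem \ref{T1} and Corollary \ref{C1}.

\subsection{Reduction to the interval}

Let $\beta<1$, and let $s>0$ be real. Centre the arc at $\theta=0$, and put
\[
\tan(\theta/2)=\tau x,\qquad\tau=\tan(L/4),\qquad q(x)=\log(1+\tau^2x^2),\qquad-1\le x\le1 .
\]
Then $d\theta/dx=2\tau e^{-q}$, and the covariance (\ref{noise}) becomes
\[
-2\log(2|x-x'|)-2\log\tau+q(x)+q(x').
\]
Let a bar denote the mean with respect to $dx/(\pi\sqrt{1-x^2})$. The field $V-\bar V$ has the law of $X^\circ$. The variable $\bar V$ has variance $2\bar q-2\log\tau$, and its covariance with $V(x)-\bar V$ is $q(x)-\bar q$.

By (\ref{coord}), $Z_\beta(L)^{-s/\beta}=(2\tau)^{-sQ}e^{-s\bar V}Z_\beta(V-\bar V-Qq)^{-s/\beta}$. The weight $e^{-s\bar V}$ has mean $\tau^{-s^2}e^{s^2\bar q}$, and it shifts $V-\bar V$ by $-s(q-\bar q)$. The terms in $\bar q$ cancel, and (\ref{RZ2}) gives
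\begin{equation}\label{arc1}
\E\big\{Z_\beta(L)^{-s/\beta}\big\}=\Gamma(1+\beta s)B_\beta(s)\,(4\tau)^{-s(s+Q)}\,F[-(s+Q)q].
\end{equation}

With $u=\tan(L/8)$ we have $\tau=2u/(1-u^2)$ and $4\sin(L/4)=8u/(1+u^2)$. Also
\[
1+\tau^2\cos^2\varphi=\frac{|1+u^2e^{2i\varphi}|^2}{(1-u^2)^2},\qquad\text{so}\qquad
q=-2\log(1-u^2)-2\sum_{j\ge1}\frac{(-u^2)^j}{j}\,T_{2j}.
\]
Hence (\ref{arc1}) is the formula (\ref{main}) with ${\cal W}$ replaced by
\[
{\cal W}_0(u)=(1-u^4)^{-s(s+Q)}\sum_nF_n(\eta(u)),\qquad\eta_{2j}(u)=\sqrt{2/j}\,(s+Q)(-u^2)^j,\quad\eta_{2j-1}(u)=0 .
\]
The term $F_n(\eta(u))$ is $u^n$ times a rational function of $(s,Q)$. By Lemma \ref{L3} that function has no poles in the range of the theorem.

For $|u|<1$ we have $\eta(u)\in\ell^2$. So (\ref{Parseval}) and (\ref{CS}) show that ${\cal W}_0$ has radius of convergence at least one. These bounds are locally uniform in $\re s>0$, and they are uniform as $\beta\uparrow1$. The formula therefore extends to complex $s$, and its right-hand side is continuous up to $\beta=1$.

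As $\beta\uparrow1$ the negative moments of $Z_\beta(L)$ stay bounded, and $Z_\beta(L)\le Z_\beta(2\pi)$. So $\log Z_\beta(L)$ is tight. Every subsequential limit has the Mellin transform obtained by putting $\beta=1$. This proves that $Z_1(L)$ exists and satisfies the same formula.

\subsection{Evaluation of the series}

We must show that ${\cal W}_0={\cal W}$ as formal series. At each order this is a rational identity, so it is enough to check it at the points (\ref{replica}) with $r$ large. There $rd=-s(s+Q)$. Consider
\[
{\cal I}(L)=\frac{\int_{[0,L]^r}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^{2\kappa}\,d\theta}{\int_{[0,1]^r}\prod_{j<k}|t_j-t_k|^{2\kappa}\,dt}.
\]
The substitution of Section 4.1 gives
\[
{\cal I}(L)=(4\tau)^{rd}\Big\langle\prod_je^{-d\,q(x_j)}\Big\rangle .
\]
So $(4\sin(L/4))^{-rd}\,{\cal I}(L)$ has the expansion ${\cal W}_0$, to the order considered.

On the other hand $\kappa$ is an integer, so the integrand is a Laurent polynomial in the $e^{i\theta_j}$. For small $L$ we may move each contour to the chord $e^{i\theta_j}=1-zt_j$, where $z=1-e^{iL}$ and $0\le t_j\le1$. This gives
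\[
{\cal I}(L)=(iz)^{rd}\Big\langle\prod_j(1-zt_j)^{-d}\Big\rangle .
\]
The average is given by (\ref{Jack}) with ${\sf p}_k=(d/\kappa)z^k$. By (ii), its term of order $n$ is
\[
z^n\sum_{|\lambda|=n}\frac{[\beta s]_\lambda[d]_\lambda^2}{[2d]_\lambda\,c_\lambda c'_\lambda}.
\]
Dividing each factor by $\beta$ turns this into the term of order $n$ in (\ref{block}). Finally, $iz=4\sin(L/4)\,e^{iL/2}\cos(L/4)$. Thus ${\cal W}_0={\cal W}$, and Theorem \ref{T1} is proved.

\subsection{Characteristic polynomials}

For $0<\beta<1$, consider the two random measures
\[
\frac{|p_N(\theta)|^{2\beta}}{\E|p_N(0)|^{2\beta}}\,d\theta,\qquad
\frac{{\bf 1}\{|p_N(\theta)|>N^\beta\}}{\mathbb{P}\{|p_N(0)|>N^\beta\}}\,d\theta .
\]
Each converges in law, in the weak topology, to $:\!e^{\beta V}\!:d\theta$. For the first this is proved in \cite{Webb,NSW}, and for the second in \cite{JLW}. The limit almost surely gives no mass to the endpoints of the arc, so the masses of $[0,L]$ converge in law. Corollary \ref{C1} follows.

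\section{Duality at the freezing transition}

Fix an interval $I$, a real number $y$ and a segment $J=[2,Q_1]$. In this section $c$ and $C$ denote positive constants that depend only on these data. We describe a landscape on $I$ by the data $(m,A)$ of its affine pull-back to $[-1,1]$. For $K\ge2$ we call it {\em $K$-regular} if
\[
|m_k|\le Ke^{-k/K},\qquad|A_{jk}|\le Ke^{-(j+k)/K}.
\]
Let $E_\delta$ be the filled ellipse
\[
E_\delta=\Big\{\tfrac12(Q_1+2)+\tfrac14(Q_1-2)(w+1/w):\ 1\le|w|\le e^\delta\Big\},
\]
so that $E_0=J$. We use Hadamard's three-circles theorem in the following form. If a holomorphic function, possibly vector-valued, is bounded by $M_0\ge1$ on $J$ and by $M_1$ on $E_\delta$, then it is bounded by $M_0M_1^\epsilon$ on $E_{\epsilon\delta}$ for $0<\epsilon<1$.

\subsection{Analytic landscapes}

\begin{proposition}\label{P1}
Let $V$ be $K$-regular with $1+A\ge1/K$. Then $g_\beta(y)$ extends holomorphically in $Q$ to $E_{K^{-C}}$, and it is bounded there by $\exp(K^C)$. The ellipse can be chosen independently of $y$.
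\end{proposition}

\begin{proof}
Let $\re s=1$ throughout.

{\em Step 1: the coefficients.} By (\ref{RZ2}),
\[
R:=\Gamma(1+s/\beta)\Phi(0)=\Gamma(1+s/\beta)\Gamma(1+\beta s)B_\beta(s)\,e^{s^2/2}\,4^{-s^2}2^{-sQ}.
\]
This is holomorphic in $\re\beta>0$ and invariant under $\beta\to1/\beta$. It is therefore a holomorphic function of $Q$ in $\re Q>0$. The integral representation of $\Gamma_\beta$ gives
\[
\log B_\beta(s)=\int_0^\infty\Big(\frac{3e^{-Qt}(e^{-st}-1)+e^{-2Qt}(e^{-st}-e^{-2st})}{(1-e^{-\beta t})(1-e^{-t/\beta})}+\frac{2s}{t}\Big)\frac{dt}{t}.
\]
The bracket is $O(|s|^3t)$ for $t\le1/|s|$, and it is $O(t^{-2}+|s|/t)$ for larger $t$. With Stirling's formula this gives $|R|\le e^{C|s|^2}$, locally uniformly in $Q$.

Fix $\delta_0$ with $E_{\delta_0}\subset\{\re Q>0\}$. On $E_{\delta_0}$, Lemma \ref{L4} gives $\|RF_n\|\le e^{C(n+|s|^2)}$. On $J$, (\ref{Parseval}) gives $\|RF_n\|\le C$; the endpoint $Q=2$ is included by continuity. Hence
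\begin{equation}\label{interp}
\|RF_n\|\le Ce^{C\delta(n+|s|^2)}\qquad\text{on }E_\delta,\quad\delta\le\delta_0 .
\end{equation}

{\em Step 2: the generating functional.} Put $\rho=e^{1/(4K)}$ and $|\eta|_*^2=\sum_{k\ge0}\rho^{2k}|\eta_k|^2$. Let $\delta_1=c/K$ with $c$ small. By (\ref{CS}) and (\ref{interp}), the series
\[
\Psi(\eta)=R\,e^{-s\eta_0}\sum_nF_n(\eta)
\]
converges uniformly on $E_{\delta_1}$, and $|\Psi(\eta)|\le CK\exp(|s|^2+|\eta|_*^2)$ there.

On $J$, (\ref{CM}) gives the better bound $|\Psi(\eta)|\le C\exp(\frac12|\im\eta|^2+2\sum|\eta_k|)$. For $0<\epsilon<1$ we have $2\sum|\eta_k|\le\epsilon|\eta|_*^2+CK/\epsilon$. A second interpolation yields
\begin{equation}\label{interp2}
|\Psi(\eta)|\le\exp\big(CK/\epsilon+\tfrac12|\im\eta|^2+2\epsilon|\eta|_*^2+\epsilon|s|^2\big)\qquad\text{on }E_{\epsilon\delta_1}.
\end{equation}

{\em Step 3: averaging.} In law, $V$ is the sum of a landscape $V'$ and an independent centred Gaussian constant of variance $1/(2K)$. The matrix $A'$ of $V'$ satisfies $1+A'\ge1/(2K)$, so $\|A'_-\|\le1-1/(2K)$. Take $Y_\pm$ with covariances $A'_\pm$. For $Q>2$, Lemma \ref{L1}, equation (\ref{coord}) and Mellin inversion give
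\begin{equation}\label{Mellin}
g_\beta(y)=\frac1{2\pi i}\int_{\re s=1}e^{-sy}\,(|I|/2)^{-sQ}\,e^{s^2/(4K)}\;\E\,\Psi(m+Y_++iY_-)\,\frac{ds}{s}.
\end{equation}

By regularity and (\ref{varY}), $|m|_*^2$ and $\E|Y_\pm|_*^2$ are at most $CK^3$. Take $\epsilon=cK^{-4}$ with $c$ small. For the norm given by $|Y|^2+4\epsilon|Y|_*^2$, the covariance of $Y_-$ then has operator norm at most $1-1/(4K)$. For the norm given by $8\epsilon|Y|_*^2$, that of $Y_+$ has operator norm at most $1/2$.

A centred Gaussian vector whose covariance has norm at most $1-\vartheta$ satisfies $\E e^{|Y|^2/2}\le\exp(\E|Y|^2/(2\vartheta))$. So (\ref{interp2}) gives
\[
\E|\Psi(m+Y_++iY_-)|\le\exp(K^C+\epsilon|s|^2)\qquad\text{on }E_{\epsilon\delta_1}.
\]
Now $|e^{s^2/(4K)}|=e^{(2-|s|^2)/(4K)}$ and $\epsilon\le1/(8K)$, while $|(|I|/2)^{-sQ}|\le e^{C|s|}$. The integral (\ref{Mellin}) therefore converges uniformly on $E_{\epsilon\delta_1}$, and it is bounded there by $\exp(K^C)$. The ellipse does not involve $y$.
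\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The Chebyshev coefficients of analytic functions decay exponentially, so $V$ is $K$-regular for large $K$.

Suppose that $(1+A)w=0$ with $w\in\ell^2$. Then $w=-Aw$ decays exponentially. Hence $\sum w_kV_k=\int V\varphi$, where $\sqrt{1-x^2}\,\varphi$ is continuous, so that $\varphi\in L^{3/2}$. This variable has variance zero, and non-degeneracy forces $w=0$. Since $A$ is compact, $1+A\ge1/K$ for large $K$. Now apply Proposition \ref{P1} for each $Q_1$.
\end{proof}

Let us check the two examples given after Theorem \ref{T2}. For the noise (\ref{noise}), $f$ is analytic because $L<2\pi$. If $\int V\varphi$ has variance zero, then $\varphi$ is constant on the circle, and so it vanishes.

For the zeta covariance, $f$ is analytic because $\zeta(1+it)\ne0$. If the variance is zero, the Fourier transform of $\varphi$ vanishes at every $\log p$. By Jensen's formula, a non-zero entire function of exponential type cannot have so many zeros.

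\subsection{Smooth landscapes}

For any finite positive measure $\sigma$ on $I$ and any $0<\beta<1$, consider the functional
\begin{equation}\label{func}
h\mapsto\exp\Big(-\int e^{\beta h}d\sigma\Big)
\end{equation}
on real continuous functions with the supremum norm. Its derivatives are bounded by constants that depend only on their order, because $w^ke^{-w}$ is bounded for $w\ge0$. Perturbations of the landscape can therefore be controlled uniformly up to the freezing point.

\begin{proposition}\label{P2}
Let $g$ be a function of $Q>2$. Suppose that for each large $K$ there is a probability average $g^{(K)}$ of the generating functions, at $y$, of $K$-regular landscapes on $I$. Suppose also that $\sup_{Q>2}|g-g^{(K)}|=O(K^{-\nu})$ for every $\nu$. Then $g$ extends to a $C^\infty$ function on $[2,\infty)$.
\end{proposition}

\begin{proof}
Fix a positive integer $\nu$, and let $V$ be $K$-regular. It may be degenerate, so we add a little noise and then extrapolate.

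Let $\Pi$ be the projection on the indices $k\le K^2$. Let $\gamma(t)$ be the generating function of $V+\sqrt t\,\sum_{k\le K^2}\xi'_ke_k$, where the $\xi_k'$ are new standard Gaussian variables. By Taylor's formula for (\ref{func}), $\gamma(t)$ is a polynomial of degree less than $\nu$ in $t$, up to an error $O_\nu((tK^4)^\nu)$. With $t=K^{-5}$ it follows that
\[
\gamma(0)=\sum_{j=1}^\nu(-1)^{j-1}\binom\nu j\gamma(jt)+O_\nu(K^{-\nu}),
\]
uniformly in $Q>2$.

We have $\Pi(1+A)\Pi\ge0$ and $\|A(1-\Pi)\|\le CK^2e^{-K}$. So for large $K$
\[
1+A+jt\Pi\ge t-3\|A(1-\Pi)\|\ge K^{-6}.
\]
The perturbed landscapes are also $K^6$-regular. Proposition \ref{P1} thus applies to each $\gamma(jt)$, with $K^6$ in place of $K$.

Averaging over $V$, we find that on $(2,Q_1]$ the function $g$ is within $O_\nu(K^{-\nu})$ of a function that is holomorphic on $E_{K^{-C}}$ and is $O_\nu(\exp K^C)$ there. The constant $C$ does not depend on $\nu$. In particular $g$ extends continuously to $J$. Its $n$th Chebyshev coefficient on $J$ is
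\[
O_\nu\big(K^{-\nu}+\exp(K^C-nK^{-C})\big).
\]
Take $K=n^{1/(3C)}$. Since $\nu$ is arbitrary, the coefficients decay faster than any power of $n$. Hence $g\in C^\infty(J)$.
\end{proof}

We can now prove Theorem \ref{T3} for a smooth Gaussian landscape $V$. Let $\Pi$ now project on the indices $k\le K$, and let $V^{(K)}$ have the data $(\Pi m,\Pi A\Pi)$. Its covariance is non-negative, and it is $K$-regular for large $K$.

Let $Y_\pm$ be independent of these landscapes, with covariances the positive and negative parts of $A-\Pi A\Pi$. Then $V+h_{Y_-}$ has the same law as $V^{(K)}+h_{m-\Pi m+Y_+}$. By (\ref{varY}) and smoothness, both added functions have expected supremum norm $O(K^{-\nu})$ for every $\nu$. The functional (\ref{func}) is Lipschitz, so the generating functions of $V$ and $V^{(K)}$ differ by $O(K^{-\nu})$. Proposition \ref{P2} applies.

\section{Duality for the random Euler product}

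It remains to prove Theorem \ref{T3} for (\ref{Zzeta}). We keep the small primes exactly and make the large ones Gaussian. Let $\gamma_p$ be independent standard complex Gaussian variables, and put
\[
S_p(x)=-2\log|1-\omega_pp^{-1/2-ix}|,\qquad S'_p(x)=2\re(\gamma_pp^{-1/2-ix}),\qquad
V^P=\sum_{p\le P}S_p+\sum_{p>P}S_p'.
\]
Given the $\omega_p$, the field $V^P$ is a Gaussian landscape on $[0,L]$ with mean $\sum_{p\le P}S_p$. Writing $t=x-x'$, the regular part of its covariance is
\[
f_P(t)=2\log|t\,\zeta(1+it)|-2\sum_p\sum_{k\ge2}\frac{\cos(kt\log p)}{kp^k}-2\sum_{p\le P}\frac{\cos(t\log p)}{p}.
\]
The first two terms are analytic near the real axis and do not depend on $P$.

The chaos of $V^P$ can be constructed by cutting off the primes at $P'$ and letting $P'\to\infty$ \cite{Ber,Sha}. By Mertens' theorem, the normalizing factor in (\ref{Z}) is then
\[
\exp\Big(\tfrac12\beta^2f_P(0)-\beta^2\sum_{P<p\le P'}\frac1p\Big)\sim(e^{\gamma_E}\log P')^{-\beta^2}.
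\]
This is the factor in (\ref{Zzeta}).

Now replace $S_p'$ by $S_p$ for $P<p\le P'$, one prime at a time, as in Lindeberg's proof of the central limit theorem. Both functions are centred. The term of order $p^{-1/2}$ in $S_p$ has the same covariance as $S_p'$, and the rest of $S_p$ is $O(1/p)$. By Taylor's formula for (\ref{func}), each replacement changes the generating function by $O(p^{-3/2})$. Letting $P'\to\infty$, the generating functions of $V^P$ and of the Euler product differ by $O(P^{-1/2})$, uniformly in $\beta<1$.

Choose $\log P=\Lambda=K^{1/10}$. The error just found is then $O(K^{-\nu})$ for every $\nu$. We claim that $V^P$ is $K$-regular with probability at least $1-e^{-K}$, for large $K$.

Pull back to $[-1,1]$, and continue all the functions to the ellipse with foci $\pm1$ and sum of semi-axes $e^{1/\Lambda}$. There $|\im x|=O(1/\Lambda)$, so $|f_P|\le C\Lambda$, and $|S_p|\le Cp^{-1/2}$ for $p\le P$. Cauchy's estimate for Chebyshev coefficients gives
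\[
|A_{jk}|\le C\Lambda\sqrt{(j+1)(k+1)}\,e^{-(j+k)/\Lambda}\le Ke^{-(j+k)/K}.
\]
It also shows that $m_k$ is a sum over $p\le P$ of independent centred terms, bounded by $C\sqrt{(k+1)/p}\;e^{-k/\Lambda}$. By Hoeffding's inequality,
\[
\mathbb{P}\{|m_k|>Ke^{-k/K}\}\le2\exp\Big(-\frac{cK^2e^{k/\Lambda}}{(k+1)\Lambda}\Big)\le2\exp\big(-cK^2(k+1)/\Lambda^3\big).
\]
Summing over $k$ proves the claim.

Conditioning on this event changes the generating function by at most $e^{-K}$. It also makes that function an average of generating functions of $K$-regular landscapes. Proposition \ref{P2} now completes the proof of Theorem \ref{T3}.

This argument gives smoothness in $Q$ but not analyticity. We do not know whether Theorem \ref{T2} holds for the Euler product itself.

\bigskip
\noindent{\bf Appendix A: A product over the boxes of a Young diagram}
\medskip

We prove (\ref{boxes}) for $\re s=1$, $\beta=i\sqrt\kappa$ and $|\lambda|=n$. Put $M=|s+Q|$ and $D=|2s+2Q+\chi|$. Since $Q$ and $\chi$ are imaginary, $D\ge2$. Each factor in (\ref{boxes}) is at most $1+M/D$.

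Along a row or a column, $\chi$ moves on the imaginary axis in equal steps of length $\delta=\kappa^{\mp1/2}$. In both cases $\delta\le1+|Q|$. Call a row or column of $r$ boxes {\em long} if $r\delta\ge M$. The $k$th smallest value of $D$ along it is at least
\[
\max\{2,(k-1)\delta/2\}\ge k\min(\delta,1)/4 .
\]
For $w\ge0$ we have $\prod_{k=1}^r(1+w/k)\le(r+w)^r/r!\le(e(1+w/r))^r$. Taking $w=4M/\min(\delta,1)$, we see that the product of $1+M/D$ over a long row or column is at most $(5e(1+|Q|))^r$. The long rows and long columns together therefore contribute at most $(5e(1+|Q|))^{2n}$.

Now take a box that lies in neither a long row nor a long column. The two terms of $\chi$ have modulus less than $M$ and point in opposite directions. Hence $|\chi|<M$ and $D>M$, so the factor is at most $2$. This proves (\ref{boxes}).

\begin{thebibliography}{99}\small
\bibitem{APS} J. Aru, E. Powell and A. Sep\'ulveda, Critical Liouville measure as a limit of subcritical measures, {\em Electron. Commun. Probab.} {\bf 24} (2019).
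\bibitem{AMOS} H. Awata, Y. Matsuo, S. Odake and J. Shiraishi, Collective field theory, Calogero--Sutherland model and generalized matrix models, {\em Phys. Lett. B} {\bf 347} (1995) 49.
\bibitem{Ber} N. Berestycki, An elementary approach to Gaussian multiplicative chaos, {\em Electron. Commun. Probab.} {\bf 22} (2017).
\bibitem{BH} F. Bertacco and M. Hairer, Uniqueness of supercritical Gaussian multiplicative chaos, arXiv:2504.07552.
\bibitem{CLRS} X. Cao, P. Le Doussal, A. Rosso and R. Santachiara, Liouville field theory and log-correlated random energy models, {\em Phys. Rev. Lett.} {\bf 118} (2017) 090601.
\bibitem{CN} R. Chhaibi and J. Najnudel, On the circle, Gaussian multiplicative chaos and beta ensembles match exactly, arXiv:1904.00578.
\bibitem{DS} B. Derrida and H. Spohn, Polymers on disordered trees, spin glasses, and traveling waves, {\em J. Stat. Phys.} {\bf 51} (1988) 817.
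\bibitem{DF} V. S. Dotsenko and V. A. Fateev, Conformal algebra and multipoint correlation functions in 2D statistical models, {\em Nucl. Phys. B} {\bf 240} (1984) 312.
\bibitem{FB} Y. V. Fyodorov and J.-P. Bouchaud, Freezing and extreme-value statistics in a random energy model with logarithmically correlated potential, {\em J. Phys. A} {\bf 41} (2008) 372001.
\bibitem{FHK} Y. V. Fyodorov, G. A. Hiary and J. P. Keating, Freezing transition, characteristic polynomials of random matrices, and the Riemann zeta function, {\em Phys. Rev. Lett.} {\bf 108} (2012) 170601.
\bibitem{FK} Y. V. Fyodorov and J. P. Keating, Freezing transitions and extreme values: random matrix theory, $\zeta(1/2+it)$, and disordered landscapes, {\em Phil. Trans. R. Soc. A} {\bf 372} (2014) 20120503.
\bibitem{FL} Y. V. Fyodorov and P. Le Doussal, Moments of the position of the maximum for GUE characteristic polynomials and for log-correlated Gaussian processes, {\em J. Stat. Phys.} {\bf 164} (2016) 190.
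\bibitem{FLR} Y. V. Fyodorov, P. Le Doussal and A. Rosso, Statistical mechanics of logarithmic REM: duality, freezing and extreme value statistics of $1/f$ noises generated by Gaussian free fields, {\em J. Stat. Mech.} (2009) P10005.
\bibitem{GRSS} P. Ghosal, G. Remy, X. Sun and Y. Sun, Probabilistic conformal blocks for Liouville CFT on the torus, {\em Duke Math. J.} {\bf 173} (2024).
\bibitem{HKO} C. P. Hughes, J. P. Keating and N. O'Connell, On the characteristic polynomial of a random unitary matrix, {\em Commun. Math. Phys.} {\bf 220} (2001) 429.
\bibitem{JLW} J. Junnila, G. Lambert and C. Webb, Multiplicative chaos measures from thick points of log-correlated fields, arXiv:2209.06548.
\bibitem{Kad} K. W. J. Kadell, The Selberg--Jack symmetric functions, {\em Adv. Math.} {\bf 130} (1997) 33.
\bibitem{Kan} J. Kaneko, Selberg integrals and hypergeometric functions associated with Jack polynomials, {\em SIAM J. Math. Anal.} {\bf 24} (1993) 1086.
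\bibitem{LNPZ} G. Lambert, J. Najnudel, E. Paquette and O. Zeitouni, The mass of the critical C$\beta$E chaos, arXiv:2611.38764.
\bibitem{Mac} I. G. Macdonald, {\em Symmetric Functions and Hall Polynomials}, 2nd edn, Oxford University Press, 1995.
\bibitem{MRV} T. Madaule, R. Rhodes and V. Vargas, Glassy phase and freezing of log-correlated Gaussian potentials, {\em Ann. Appl. Probab.} {\bf 26} (2016) 643.
\bibitem{MMS} A. Mironov, A. Morozov and Sh. Shakirov, Conformal blocks as Dotsenko--Fateev integral discriminants, {\em Int. J. Mod. Phys. A} {\bf 25} (2010) 3173.
\bibitem{NSW} M. Nikula, E. Saksman and C. Webb, Multiplicative chaos and the characteristic polynomial of the CUE: the $L^1$-phase, {\em Trans. Amer. Math. Soc.} {\bf 373} (2020) 3905.
\bibitem{Ost} D. Ostrovsky, Mellin transform of the limit lognormal distribution, {\em Commun. Math. Phys.} {\bf 288} (2009) 287.
\bibitem{PZ} E. Paquette and O. Zeitouni, The extremal landscape for the C$\beta$E ensemble, {\em Forum Math. Sigma} {\bf 13} (2025).
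\bibitem{Remy} G. Remy, The Fyodorov--Bouchaud formula and Liouville conformal field theory, {\em Duke Math. J.} {\bf 169} (2020) 177.
\bibitem{RZ} G. Remy and T. Zhu, The distribution of Gaussian multiplicative chaos on the unit interval, {\em Ann. Probab.} {\bf 48} (2020) 872.
\bibitem{SW} E. Saksman and C. Webb, The Riemann zeta function and Gaussian multiplicative chaos: statistics on the critical line, {\em Ann. Probab.} {\bf 48} (2020) 2680.
\bibitem{Sha} A. Shamov, On Gaussian multiplicative chaos, {\em J. Funct. Anal.} {\bf 270} (2016) 3224.
\bibitem{Webb} C. Webb, The characteristic polynomial of a random unitary matrix and Gaussian multiplicative chaos: the $L^2$-phase, {\em Electron. J. Probab.} {\bf 20} (2015).
\end{thebibliography}

\end{document}
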